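\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\cM{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rd}{rd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Recovering a compact local Smith-McMillan form\\ from inexact Laurent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute a compact local Smith-McMillan form of a rational matrix, at a given point, from inexact values of the first $K$ Laurent coefficients. Let the data have norm at most one and error at most $\eps$, and let $\gamma\le1$ be a lower bound for the nonzero singular values of the block Toeplitz matrices of the exact coefficients. If $\eps\le10^{-3}\gamma^2/K^5$, our algorithm finds all the structural indices that these coefficients determine. It also returns a decomposition with orthonormal root vectors that is exact, up to rounding errors, for coefficients within $2\eps$ of the data. This backward error bound needs no assumption on $\gamma$. Both results hold in floating point arithmetic when $\eps$ exceeds a polynomial multiple of the unit roundoff. In contrast, the Toeplitz rank search of Noferini and Van Dooren can fail for errors of order $2^{-K}$ while $\gamma$ stays bounded away from zero. Our right multiplier has full rank at the expansion point but need not be part of a unimodular matrix, and we show that unimodularity can force an exponentially large condition number.
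\end{abstract}

\section{Introduction}

The behaviour of a linear system near a frequency $\la_0$ is governed by the structural indices of its transfer matrix $R(\la)\in\C(\la)^{m\times n}$ at that point, and by the directions attached to them, the root vectors \cite{DN20,NV23b}. A compact local Smith-McMillan form displays both:
\[
R(\la)N_r(\la)=M_r(\la)\diag\big((\la-\la_0)^{\sigma_1},\ldots,(\la-\la_0)^{\sigma_r}\big).
\]
In practice the coefficients of $R(\la)$ carry errors, and an arbitrarily small error can destroy this structure. One then wants to find the structure of the underlying matrix, together with a decomposition that is exact for a matrix close to the data.

Van Dooren, Dewilde and Vandewalle \cite{VDV79} obtained the indices from the ranks of block Toeplitz matrices, by a recursive unitary search. Noferini and Van Dooren \cite[Theorem 3.2]{NV23} replaced its unitary steps by eliminations, and proved that the search then yields the whole compact form, with $N_r(\la)$ part of a unimodular matrix. Their theorem concerns exact data and exact arithmetic; the accuracy of the method is supported there by experiments. Related recursions appear in \cite{Wil07,WY11}. Another approach applies the staircase algorithm to a linearization. It is backward stable for the indices of a polynomial matrix \cite{DLPV18} and also leads to root vectors \cite{NV23a,NV23b}, but the staircase algorithm can miss a nearby structure \cite{EM00}. Nearby matrices with a given structure have been computed by local iterations \cite{GHL18,ZL21}, which depend on a good starting point. The Toeplitz ranks themselves are easy to read from singular values. The difficulty lies in the decomposition, because a truncated singular value decomposition (SVD) is no longer Toeplitz.

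In this paper we extend the construction of \cite{NV23} to inexact data and inexact arithmetic (Theorem \ref{th:main}). The input consists of $K$ coefficients, of norm at most one, and an error level $\eps$ above the rounding level. For every input, the output is within rounding errors of an exact decomposition of coefficients at distance at most $2\eps$ from the data. If the data are within $\eps\le10^{-3}\gamma^2/K^5$ of those of a matrix with Toeplitz gap $\gamma$ (Definition \ref{def:gap}), the computed indices are those of that matrix. Apart from the rounding level, neither bound depends on $m$ or $n$. For fixed $\gamma$ the admissible error is thus an inverse polynomial in $K$, whereas the search of \cite{NV23} can require an exponentially small one. We know of no earlier algorithm with such a guarantee. There are two costs. The method needs more operations, and its multiplier is only guaranteed to have full rank at $\la_0$, as in the usual definition of the local form. The polynomial left inverse required in \cite{NV23} is discussed in Section \ref{sec:left} and Section \ref{sec:unimod}.

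We use paraunitary factors of degree one, which go back to Potapov \cite{Pot55}; the sequence we need is the one implicit in \cite{VDV79}, and it is also familiar in the theory of loop groups \cite{Seg89}. Our main tool is a closed formula that gives each factor without reference to the previous ones. Computing factors independently, to avoid the instability of a recursion, is an idea used with different formulas in quantum signal processing \cite{ALMTW24}. We then correct the factors by one Levenberg-Marquardt step \cite{Mar63}.

Section \ref{sec:back} fixes the notation. Section \ref{sec:exact} derives the closed formula and the decomposition for exact data. Section \ref{sec:inexact} presents the algorithm and the main theorem. Section \ref{sec:ex} compares it with the recursive searches on explicit examples, and Section \ref{sec:concl} lists what remains open.

\section{Background and definitions}\label{sec:back}

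\subsection{Toeplitz matrices and their gap}

We move $\la_0$ to $0$. If the order of the pole there is at most $\ell$, we multiply by $\la^\ell$, which adds $\ell$ to all indices. Hence we assume that $R=\sum_{i\ge0}R_i\la^i$ is analytic at $0$. The integer $K\ge1$ is fixed, and we often omit the argument $\la$. For $F=\sum_iF_i\la^i$ we write
\[
\|F\|=\Big(\sum_i\|F_i\|_F^2\Big)^{1/2},\qquad \|F\|_\infty=\max_{|\la|=1}\|F(\la)\|_2,\qquad [F]_j=\sum_{0\le i<j}F_i\la^i .
\]
Then $\|FG\|\le\|F\|\,\|G\|_\infty$. A square matrix is \emph{paraunitary} if it is unitary on the unit circle, and multiplying by such a matrix preserves $\|\cdot\|$. We give $\C[\la]^n$ the inner product that defines $\|\cdot\|$. All projectors are orthogonal projectors.

Let $T_j(R)\in\C^{jm\times jn}$ be the block Toeplitz matrix of the map $x\mapsto[Rx]_j$ on polynomial vectors of degree less than $j$, and let
\[
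\cM_j(R)=\{x\in\C[\la]^n:\ [Rx]_j=0\}.
\]
The orthogonal complement of $\cM_j(R)$ is $\im T_j(R)^*$. It is shown in \cite{VDV79} that the structural indices $\sigma_i$ of $R$ satisfy
\begin{equation}\label{eq:vdv}
\rank T_{j+1}(R)-\rank T_j(R)=\#\{i:\sigma_i\le j\},\qquad j\ge0,
\end{equation}
where $\rank T_0(R)=0$. So $[R]_K$ determines the indices smaller than $K$.

\begin{definition}\label{def:gap}
The Toeplitz gap $\gamma(R)$ is the minimum of $1$ and of all nonzero singular values of $T_1(R),\ldots,T_K(R)$.
\end{definition}

It follows that
\begin{equation}\label{eq:gap}
\|[Rx]_j\|\ge\gamma(R)\dist(x,\cM_j(R)),\qquad j\le K .
\end{equation}
The gap is large whenever $R$ has some local form with moderate multipliers.

\begin{lemma}\label{lem:gap}
Let $URV=S$ be a local Smith-McMillan form at $0$, with $U,V$ analytic on the closed unit disc and invertible at $0$. Then $\gamma(R)\ge\min\{1,(\|U\|_\infty\|V\|_\infty)^{-1}\}$.
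\end{lemma}
\begin{proof}
The matrix $T_j(S)$ is a partial isometry. Hence, for $y\in\im T_j(R)$, the vector $x=T_j(V)T_j(S)^*T_j(U)y$ solves $T_j(R)x=y$, and $\|x\|\le\|V\|_\infty\|U\|_\infty\|y\|$.
\end{proof}

\subsection{Compact decompositions}

From now on $\sigma_1\le\dots\le\sigma_r$ denote the structural indices that are smaller than $K$, and $\Lambda=\diag(\la^{\sigma_1},\ldots,\la^{\sigma_r})$. A \emph{compact decomposition} is an identity
\[
RN_r=M_r\Lambda
\]
in which $N_r\in\C[\la]^{n\times r}$, the matrix $M_r$ is analytic at $0$, and both $N_r(0)$ and $M_r(0)$ have rank $r$. If $K$ exceeds all indices, then $r$ is the normal rank. This is then the form in \cite[Theorem 2.2]{NV23}, except that $N_r$ is not required to have a polynomial left inverse.

\subsection{Rounding errors}\label{sec:round}

Let $u$ be the unit roundoff, with $u=0$ for exact arithmetic. The symbol $O(u)$ denotes a quantity whose norm is at most $u$ times a polynomial in $m,n,K$ that does not depend on the data. We exclude overflow and underflow, and use the following standard facts \cite{GVL13,Hig02}. Matrix products have normwise error $O(u)$ relative to the norms of the factors. The Householder QR factorization, the SVD and the Hermitian eigenvalue decomposition are exact for an input with relative error $O(u)$, with exactly unitary factors that are within $O(u)$ of the computed ones. The Householder solution of a full rank least squares problem is exact for data with relative error $O(u)$.

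We store a projector by means of its rank and the computed unitary matrix from which it was obtained. In the proofs, its symbol denotes the exact projector defined by the nearby unitary matrix.

\section{Constructing an orthonormal compact form}\label{sec:exact}

\subsection{Paraunitary factors}

To any projectors $\Pi_0,\ldots,\Pi_{K-1}$ on $\C^n$ we associate
\begin{equation}\label{eq:theta}
D_j=\Pi_j+\la(I-\Pi_j),\qquad \Theta_0=I,\qquad \Theta_{j+1}=\Theta_jD_j,\qquad \nu_j=\rank\Pi_j .
\end{equation}
The matrices $\Theta_j$ are paraunitary, have degree at most $j$, and satisfy $\Theta_j(1)=I$. Moreover,
\begin{equation}\label{eq:D}
D_j\C[\la]^n=\{y\in\C[\la]^n:\ y(0)\in\im\Pi_j\},
\end{equation}
so that $\Theta_j\C[\la]^n$ has codimension $\sum_{i<j}(n-\nu_i)$.

The \emph{projectors of $R$} are defined recursively: $\Pi_j$ projects onto $\ker F_j(0)$, where $F_j=\la^{-j}R\Theta_j$. Since $F_{j+1}=F_jD_j/\la$, each $F_j$ is analytic at $0$, and
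\begin{equation}\label{eq:same}
F_{j+1}(0)z=F_j(0)z\quad\text{for } z\in\ker\Pi_j .
\end{equation}

\begin{lemma}\label{lem:chain}
The projectors of $R$ have the following properties.
\begin{enumerate}[(a)]
\item $\cM_j(R)=\Theta_j\C[\la]^n$ for all $j\le K$, and no other projectors have this property.
\item $n-\nu_j=\#\{i:\sigma_i\le j\}$.
\item $\im\Pi_j\cap\ker\Pi_{j-1}=\{0\}$ for $1\le j<K$.
\item If $z\in\ker\Pi_j$, then $\Theta_jz\perp\cM_{j+1}(R)$ and $\|F_j(0)z\|\ge\gamma(R)\|z\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
A vector $\Theta_jy$ lies in $\cM_{j+1}(R)$ if and only if $F_j(0)y(0)=0$. With \eqref{eq:D}, this proves (a) by induction, including uniqueness. Part (b) follows from (a) and \eqref{eq:vdv} by counting codimensions. If $z\in\im\Pi_j\cap\ker\Pi_{j-1}$, then \eqref{eq:same} gives $F_{j-1}(0)z=0$, so $z\in\im\Pi_{j-1}$ and $z=0$. For (d), $z$ is orthogonal to the space \eqref{eq:D}, and $\Theta_j$ is an isometry. Now apply \eqref{eq:gap} to $[R\Theta_jz]_{j+1}=\la^jF_j(0)z$.
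\end{proof}

\subsection{A closed formula for the factors}

In the recursion, an error in $\Pi_j$ affects all later projectors. The next result removes this dependence. Taking traces in it gives back the rank increments in \eqref{eq:vdv}.

\begin{theorem}\label{th:formula}
Let $Y_j$ be the projector onto $\im T_j(R)^*$, let $E_j=[\,I_n\ \cdots\ I_n\,]\in\C^{n\times jn}$, and put $G_j=E_jY_jE_j^*$ and $G_0=0$. Then the projectors of $R$ are
\[
\Pi_j=I-G_{j+1}+G_j,\qquad 0\le j<K .
\]
\end{theorem}
\begin{proof}
Let the columns of $V_i$ be an orthonormal basis of $\ker\Pi_i$. By Lemma \ref{lem:chain}, the columns of $\Theta_iV_i$ are orthonormal, lie in $\cM_i(R)$ and are orthogonal to $\cM_{i+1}(R)$. Counting dimensions, the columns of $[\Theta_0V_0,\ldots,\Theta_{j-1}V_{j-1}]$ form an orthonormal basis of $\cM_j(R)^\perp=\im T_j(R)^*$. The matrix $E_j$ evaluates a polynomial vector at $\la=1$, where $\Theta_i(1)=I$. Therefore
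\[
G_j=\sum_{i<j}V_iV_i^*=\sum_{i<j}(I-\Pi_i).\qedhere
\]
\end{proof}

\subsection{Extracting the decomposition}

Put $\Pi_{-1}=I$ and $\nu_{-1}=n$. For $0\le j<K$, let the columns of $W_j$ be an orthonormal basis of $\im\Pi_{j-1}\cap\ker\Pi_j$. By Lemma \ref{lem:chain}(c),
\begin{equation}\label{eq:split}
\C^n=\im W_j\oplus\big(\ker\Pi_{j-1}\oplus\im\Pi_j\big),
\end{equation}
where the first sum is orthogonal. So $W_j$ has $\nu_{j-1}-\nu_j$ columns, which is the number of indices equal to $j$. Let the columns of $W_K$ be an orthonormal basis of $\im\Pi_{K-1}$, and define
\begin{equation}\label{eq:NM}
\begin{gathered}
N_r=[\Theta_0W_0,\ldots,\Theta_{K-1}W_{K-1}],\qquad M_r=[F_0W_0,\ldots,F_{K-1}W_{K-1}],\\
N=[N_r,\ \Theta_KW_K].
\end{gathered}
\end{equation}
We call $RN_r=M_r\Lambda$ an \emph{orthonormal decomposition} of $R$.

\begin{theorem}\label{th:orth}
The matrices \eqref{eq:NM} have the following properties.
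\begin{enumerate}[(a)]
\item $RN_r=M_r\Lambda$ is a compact decomposition, and $N(0)$ is invertible.
\item The columns of $N_r$ are orthonormal. The $i$-th column $x$ has the least norm among the vectors in $\cM_{\sigma_i}(R)$ that take the value $x(0)$ at $0$, and
\[
\|x\|^2\le\big(1+\|[R]_K\|^2/\gamma(R)^2\big)\,\|x(0)\|^2 .
\]
\item If $RN'=M'\Lambda$ is any compact decomposition in which the columns of $N'$ have norm at most one, then $\det(M'(0)^*M'(0))\le\det(M_r(0)^*M_r(0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The identity holds because $R\Theta_j=\la^jF_j$. By \eqref{eq:same} and \eqref{eq:split}, $F_j(0)W_j$ has full column rank and
\[
\im F_j(0)=\im F_{j-1}(0)\oplus\im F_j(0)W_j,\qquad F_{-1}:=0 .
\]
So $M_r(0)$ has rank $r$. Next, suppose that $\sum_{i=j}^K\Theta_i(0)W_ic_i=0$. Since $\Theta_i(0)=\Pi_0\cdots\Pi_{i-1}$, this reads $\Theta_j(0)\Pi_{j-1}(W_jc_j+z)=0$, with $z\in\im\Pi_j$ (and $z=0$ if $j=K$). By Lemma \ref{lem:chain}(c), $\Theta_j(0)$ is injective on $\im\Pi_{j-1}$, so $\Pi_{j-1}(W_jc_j+z)=0$. Multiplying by $W_j^*$ gives $c_j=0$. By induction on $j$, the square matrix $N(0)$ is invertible.

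(b) The columns of $\Theta_jW_j$ are orthonormal. They are orthogonal to $\cM_{j+1}(R)$, which contains all later columns. Let $x=\Theta_jw$ be one of them. If $j=0$, then $x$ is constant and the claims are clear. If $j\ge1$, then $w\in\im\Pi_{j-1}$ gives $x=\Theta_{j-1}w$. Hence $x$ is orthogonal to $\la\Theta_{j-1}\C[\la]^n=\la\cM_{j-1}(R)$, which consists of the vectors in $\cM_j(R)$ that vanish at $0$. This proves minimality. Writing $x=x(0)+\la x'$, we also get $x'\perp\cM_{j-1}(R)$ and $\la[Rx']_{j-1}=-[Rx(0)]_j$. So \eqref{eq:gap} gives $\gamma(R)\|x'\|\le\|[R]_K\|\,\|x(0)\|$.

(c) A column of $N'$ with index $j$ is $\Theta_jy$ with $\|y\|\le1$, and the corresponding column of $M'(0)$ is $F_j(0)y(0)$. By \eqref{eq:split}, the latter lies in $F_j(0)W_jc+\im F_{j-1}(0)$ for some $c$ with $\|c\|\le1$. Thus $M'(0)=M_r(0)C$, where $C$ is block upper triangular and its diagonal blocks have columns of norm at most one. Hadamard's inequality gives $|\det C|\le1$.
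\end{proof}

Suppose that $K$ exceeds all indices. Then $r$ is the normal rank, so $RN=[M_r\Lambda,\ \la^KM_rC]$ for some $C$ analytic at $0$. Subtracting $N_r\la^K\Lambda^{-1}C$ from the last $n-r$ columns of $N$ removes the last block and does not change $N(0)$. So $N_r$ is part of the right multiplier of a full local Smith-McMillan form. Its columns that belong to zeros are therefore a maximal set of root vectors \cite{DN20,NV23b}.

\section{Inexact data}\label{sec:inexact}

The data are now a polynomial matrix $A$ of degree less than $K$, scaled so that $\|A\|\le1$, and a number $\eps>0$.

\subsection{The backward error of a sequence of projectors}

Let $\Pi_0,\ldots,\Pi_{K-1}$ be arbitrary projectors, and let $B_j$ be the coefficient of $\la^j$ in $A\Theta_j$. Define
\begin{equation}\label{eq:Q}
\rho=\|[A\Theta_K]_K\|,\qquad s_j=\min_{z\in\ker\Pi_j,\ \|z\|=1}\|B_jz\|,\qquad Q=A-[A\Theta_K]_K\,\Theta_K^{-1},
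\end{equation}
with $s_j=\infty$ if $\Pi_j=I$.

\begin{lemma}\label{lem:cert}
The matrix $Q$ is a polynomial of degree less than $K$, and $[Q\Theta_j]_j=0$ for all $j\le K$. Moreover,
\[
\|Q-A\|^2=\rho^2=\sum_{j<K}\|B_j\Pi_j\|_F^2 .
\]
If, in addition,
\begin{equation}\label{eq:test}
s_j>\|B_{j+1}\Pi_{j+1}\|_2\quad(0\le j<K-1),\qquad s_{K-1}>0,
\end{equation}
then $\Pi_0,\ldots,\Pi_{K-1}$ are the projectors of $Q$.
\end{lemma}
\begin{proof}
Put $F_j=\la^{-j}Q\Theta_j$. Then $F_K$ is a polynomial, and $F_j=F_{j+1}(\la\Pi_j+I-\Pi_j)$. So every $F_j$ is a polynomial, including $F_0=Q$. Since $\Theta_K^{-1}$ is a paraunitary polynomial in $1/\la$, we have $\deg Q<K$ and $\|Q-A\|=\rho$. Next,
\[
[A\Theta_{j+1}]_{j+1}=[A\Theta_j]_jD_j+\la^jB_j\Pi_j .
\]
The two terms are orthogonal, because the coefficient of $\la^j$ in the first one vanishes on $\im\Pi_j$. This gives the sum for $\rho^2$.

Assume \eqref{eq:test}. We have $F_j(0)=F_{j+1}(0)(I-\Pi_j)$, and in particular $F_{K-1}(0)=B_{K-1}(I-\Pi_{K-1})$. The kernel of the latter matrix is $\im\Pi_{K-1}$. If $z\in\ker\Pi_j$, then $B_{j+1}z=B_jz$, so \eqref{eq:test} implies $\ker\Pi_j\cap\im\Pi_{j+1}=\{0\}$. Hence $\ker F_{j+1}(0)=\im\Pi_{j+1}$ implies $\ker F_j(0)=\im\Pi_j$, and downward induction ends the proof.
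\end{proof}

Each $D_j$ is an isometry and $\|A\|\le1$. Therefore $B_j$, $\rho$, $s_j$ and $Q$ are computed with absolute error $O(u)$. They also change by $O(u)$ when the projectors do.

\subsection{The algorithm}

For a Hermitian matrix $Y$, let $\rd(Y)$ be its spectral projector for the eigenvalues larger than $1/2$. It is a nearest projector to $Y$ in the Frobenius norm, since $\|Y-\Pi\|_F^2=\|Y\|_F^2+\operatorname{tr}((I-2Y)\Pi)$. We call a Hermitian matrix $H$ \emph{tangent} at a projector $\hat\Pi$ if $\hat\Pi H+H\hat\Pi=H$, that is, if its two diagonal blocks with respect to $\hat\Pi$ vanish. For projectors $\hat\Pi_j$, with factors $\hat D_j,\hat\Theta_j$ as in \eqref{eq:theta}, and for $H=(H_0,\ldots,H_{K-1})$, put
\[
L(H)=(1-\la)\sum_{j<K}\hat\Theta_jH_j\hat D_{j+1}\cdots\hat D_{K-1},\qquad \|H\|^2=\sum_{j<K}\|H_j\|_F^2 .
\]
The algorithm has four steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
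\item For $j=1,\ldots,K$, let $\tilde Y_j$ project onto the right singular vectors of $T_j(A)$ whose singular values exceed $2\sqrt K\eps$. Put $\tilde G_j=E_j\tilde Y_jE_j^*$ and $\tilde G_0=0$, and let
\[
\hat\Pi_j=\rd(I-\tilde G_{j+1}+\tilde G_j),\qquad 0\le j<K.
\]
\item Over all $H$ with $H_j$ tangent at $\hat\Pi_j$, minimize
\[
\phi(H)=\big\|[A(\hat\Theta_K+L(H))]_K\big\|^2+16K\eps\,\|H\|^2 .
\]
This is a real linear least squares problem in the entries of the off-diagonal blocks. Put $\Pi_j=\rd(\hat\Pi_j+H_j)$.
\item Keep these projectors if $\rho\le\frac32\eps$ and $s_j\ge2\eps$ for all $j$. Otherwise redefine them for $j=0,1,\ldots,K-1$ in turn: $\Pi_j$ projects onto the right singular vectors of $B_j$, null vectors included, whose singular values are at most
\[
\tau_j=\frac{\eps}{\sqrt{nK}}\Big(1-\frac j{2K}\Big).
\]
\item Return the index $j$ with multiplicity $\nu_{j-1}-\nu_j$. Let $Z_j$ be the stored orthonormal basis of $\im\Pi_j$, with $Z_{-1}=I$. Let $W_j$ be $Z_{j-1}$ times the last $\nu_{j-1}-\nu_j$ columns of the unitary factor in a full QR factorization of $Z_{j-1}^*Z_j$. Return the computed values $\hat Q,\hat N_r,\hat M_r$ of \eqref{eq:Q} and \eqref{eq:NM}, taking for $F_j$ the polynomial part of $\la^{-j}Q\Theta_j$.
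\end{enumerate}

The alternative in Step 3 is the unitary search of \cite{VDV79} with slowly decreasing tolerances. It is only a safeguard, and it is not reached under the hypothesis of part (ii) below. With $q=\max(m,n)$, and with the usual cubic count for matrix decompositions, the algorithm takes $O(K^4q^3+K^3q^6)$ operations. The second term is due to Step 2.

\subsection{Backward stability and recovery}

\begin{theorem}\label{th:main}
There is a polynomial $p$, depending only on the error constants of Section \ref{sec:round}, with the following property. Let $A\in\C[\la]^{m\times n}$ have degree less than $K$ and $\|A\|\le1$, and let $p(m,n,K)u<\eps\le1$. Let $\sigma_1,\ldots,\sigma_r$ and $\hat Q,\hat N_r,\hat M_r$ be the output of the algorithm.
\begin{enumerate}[(i)]
\item There is a polynomial matrix $Q$ of degree less than $K$, with
\[
\|Q-A\|\le2\eps,
\]
whose structural indices below $K$ are $\sigma_1,\ldots,\sigma_r$. It has an orthonormal decomposition $QN_r=M_r\Lambda$ such that $\hat Q-Q$, $\hat N_r-N_r$ and $\hat M_r-M_r$ are $O(u)$.
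\item Let $R$ be any rational matrix, analytic at $0$, such that
\[
\|A-[R]_K\|\le\eps\le10^{-3}\,\gamma(R)^2/K^5 .
\]
Then $\sigma_1,\ldots,\sigma_r$ are the structural indices of $R$ below $K$. Moreover, the $i$-th column of $\hat N_r$ is within $3\eps/\gamma(R)$ of $\cM_{\sigma_i}(R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $p$ so large that every $O(u)$ term below is as small a fixed fraction of $\eps/(K\sqrt{nK})$ as we need.

\medskip\noindent\emph{Proof of (i).}
If the projectors are kept in Step 3, then
\[
\|B_j\Pi_j\|_2\le\rho\le\tfrac32\eps+O(u),\qquad s_j\ge2\eps-O(u).
\]
If they are redefined, then $\|B_j\Pi_j\|_2\le\tau_j+O(u)$ and $s_j\ge\tau_j-O(u)$, and Lemma \ref{lem:cert} gives $\rho\le\eps+O(u)$. In both cases $\rho\le\frac32\eps+O(u)$, and the inequalities \eqref{eq:test} hold with a margin of at least $\eps/(4K\sqrt{nK})$. In particular $\nu_j\le\nu_{j-1}$, so Step 4 is well defined.

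The intersection $\im\Pi_{j-1}\cap\ker\Pi_j$ may be ill conditioned, so we move the error in $W_j$ into the projectors. By backward stability of the QR factorization, the computed $W_j$ is within $O(u)$ of a matrix, again called $W_j$, that has orthonormal columns in $\im\Pi_{j-1}$ and satisfies $W_j^*Z_j=O(u)$. The subspace $(I-W_jW_j^*)\im Z_j$ is within $O(u)$ of $\im Z_j$. Hence there is a unitary $V_j=I+O(u)$ with $W_j^*V_jZ_j=0$. Put $U_{-1}=I$ and
\[
U_j=V_0\cdots V_j=I+O(u),\qquad \Pi_j'=U_j\Pi_jU_j^*,\qquad W_j'=U_{j-1}W_j .
\]
Then $\im W_j'\subseteq\im\Pi'_{j-1}\cap\ker\Pi_j'$ holds exactly. Because of the margin, the $\Pi_j'$ still satisfy \eqref{eq:test}. By Lemma \ref{lem:cert}, they are the projectors of the matrix $Q$ that they define, and
\begin{equation}\label{eq:final}
\|Q-A\|\le1.6\,\eps .
\end{equation}
By \eqref{eq:split} the inclusion above is an equality. So the $\Pi_j'$ and $W_j'$ give an orthonormal decomposition of $Q$, with the stated indices by Lemma \ref{lem:chain}(b). All outputs are obtained from $A$ and the $W_j$ by isometries, subtractions and truncations. They are therefore within $O(u)$ of $Q$, $N_r$ and $M_r$.

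\medskip\noindent\emph{Proof of (ii).}
Write $\gamma=\gamma(R)$, and let $\Pi_j^R$ and $\Theta_j^R$ be the projectors and factors of $R$. We follow the first three steps.

\smallskip\noindent\emph{Step 1.}
Put $\eta=\sqrt K\eps\le10^{-3}\gamma$ and $T=T_j(R)$. The SVD is exact for a matrix $\tilde T$ with $\|\tilde T-T\|_F\le1.01\eta$. By Weyl's inequality, $\tilde T$ has $\rank T$ singular values of size at least $0.99\gamma$, and the others are at most $1.01\eta$. So $\tilde Y_j$ and $Y_j$ have the same rank. If $\tilde T_0$ is the truncated SVD, then $\tilde Y_j=\tilde T_0^\dagger\tilde T$, while $T(I-Y_j)=0$. Therefore
\[
\|\tilde Y_j-Y_j\|_F=\sqrt2\,\|\tilde Y_j(I-Y_j)\|_F=\sqrt2\,\|\tilde T_0^\dagger(\tilde T-T)(I-Y_j)\|_F\le1.45\,\eta/\gamma .
\]
Now use $\|E_j\|_2^2\le K$ and Theorem \ref{th:formula}. The matrix to which $\rd$ is applied, rounding errors included, is within $3K\eta/\gamma<1/2$ of $\Pi_j^R$ in the Frobenius norm. Hence $\hat\Pi_j$ has the same rank as $\Pi_j^R$, and $\|\hat\Pi_j-\Pi_j^R\|_F\le6K\eta/\gamma$. With $\theta^2=\sum_j\|\hat\Pi_j-\Pi_j^R\|_F^2$, we obtain
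\begin{equation}\label{eq:th}
K\theta^2\le36K^5\eps^2/\gamma^2\le0.036\,\eps .
\end{equation}

\smallskip\noindent\emph{Step 2.}
We use Lemma \ref{lem:app}, which is proved in the Appendix. Let $H^R_j$ be the off-diagonal part of $\Pi_j^R-\hat\Pi_j$ with respect to $\hat\Pi_j$. By parts (a) and (c) of that lemma, $\|H^R\|\le\theta$ and
\[
\|\Theta_K^R-\hat\Theta_K-L(H^R)\|_\infty\le2\Big(\sum_j\|\Pi_j^R-\hat\Pi_j\|_2\Big)^2\le2K\theta^2 .
\]
Since $[R\Theta^R_K]_K=0$, we have $\|[A\Theta_K^R]_K\|\le\|A-[R]_K\|\le\eps$. With \eqref{eq:th}, this gives
\[
\phi(H^R)\le(\eps+2K\theta^2)^2+16K\eps\theta^2\le1.73\,\eps^2 .
\]
The computed $H$ is the exact minimizer of a least squares problem whose data differ by $O(u)$. Thus
\[
\phi(H)^{1/2}\le\phi(H^R)^{1/2}+O(u)(1+\|H\|).
\]
As $\|H\|\le(\phi(H)/\eps)^{1/2}$, it follows that $\phi(H)\le1.75\,\eps^2$. In particular $h_j:=\|H_j\|_2\le\sqrt\eps<1/4$, so $\Pi_j$ has the same rank as $\hat\Pi_j$. By Lemma \ref{lem:app}(b),
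\[
\|\Pi_j-\hat\Pi_j-H_j\|_2\le h_j^2+O(u),\qquad \|\Pi_j-\hat\Pi_j\|_2\le2h_j+O(u).
\]
So Lemma \ref{lem:app}(c) gives $\|\Theta_K-\hat\Theta_K-L(H)\|_\infty\le8K\|H\|^2+O(u)$. Put $a=\|[A(\hat\Theta_K+L(H))]_K\|$. Using $a\le\eps/2+a^2/(2\eps)$, we find
\[
\rho\le a+8K\|H\|^2+O(u)\le\frac\eps2+\frac{\phi(H)}{2\eps}+O(u)\le1.4\,\eps .
\]

\smallskip\noindent\emph{Step 3.}
Let $Q$ be the matrix \eqref{eq:Q} for the projectors of Step 2. By Lemma \ref{lem:cert}, $\Theta_j\C[\la]^n\subseteq\cM_j(Q)$. Since $\Pi_i$ and $\Pi_i^R$ have equal ranks, comparing codimensions gives $\rank T_j(Q)\le\rank T_j(R)$. On the other hand,
\[
\|T_j(Q)-T_j(R)\|_2\le2.4\sqrt K\eps\le\gamma/2 .
\]
So the two ranks are equal, $\gamma(Q)\ge\gamma/2$, and $\Theta_j\C[\la]^n=\cM_j(Q)$ for all $j\le K$. By Lemma \ref{lem:chain}(a), the $\Pi_j$ are the projectors of $Q$. The matrix $B_j$ differs from the coefficient of $\la^j$ in $Q\Theta_j$ by at most $\rho$. Hence Lemma \ref{lem:chain}(d) gives $s_j\ge\gamma/2-1.4\eps\ge3\eps$. The test is thus passed in spite of rounding errors. The ranks $\nu_j$ are those of $R$, and so are the indices.

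\smallskip
Finally, let $Q$ and $N_r$ be as in part (i), and let $x$ be the $i$-th column of $N_r$. It is a paraunitary matrix times a unit vector, so $\|x\|_\infty=1$. By \eqref{eq:final},
\[
\|[Rx]_{\sigma_i}\|=\|[([R]_K-Q)x]_{\sigma_i}\|\le2.6\,\eps .
\]
The last claim now follows from \eqref{eq:gap} and $\hat N_r-N_r=O(u)$.
\end{proof}

The bound $2\eps$ is optimal up to the factor $2$. For instance, $A=\diag(\frac12,\eps+\frac\la2)$ is at distance at least $\eps$ from every matrix with the indices of $R=\diag(\frac12,\frac\la2)$. With exact data and arithmetic, and $\eps$ as in (ii), Step 1 already gives the projectors of $R$, Step 2 gives $H=0$, and $Q=[R]_K$.

\subsection{Normal rank and polynomial left inverses}\label{sec:left}

The matrix $Q$ may have further indices of size $K$ or more, and $N_r$ need not have a polynomial left inverse. We now relate the output to the definition in \cite{NV23}.

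\begin{proposition}\label{prop:left}
Let $QN_r=M_r\Lambda$ be as in Theorem \ref{th:main}(i).
\begin{enumerate}[(a)]
\item There is a rational $\tilde R$ of normal rank $r$, analytic at $0$, with $[\tilde R]_K=Q$ and $\tilde RN_r=M_r\Lambda$.
\item If $r<n$, arbitrarily small changes of $N_r$ and $M_r$ give a compact decomposition of $Q$ in which $N_r$ has a polynomial left inverse. If $r=n$, the same holds for the last $n-1$ columns of $N_r$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $\tilde R=[M_r\Lambda,\ 0]N^{-1}$. Then $Q-\tilde R=\la^K[0,\ F_KW_K]N^{-1}$, and $N(0)$ is invertible.

(b) Let $X$ consist of the $s<n$ columns in question. If $X+\la^KC$, with $C$ constant, loses rank at some point, that point is not $0$. So $C=\la^{-K}(Y-X(\la))$ for some $\la\ne0$ and some $Y$ of rank less than $s$. These matrices $C$ form a set of dimension at most $1+(s-1)(n+1)<ns$. Hence, for some arbitrarily small $C$, the matrix $X+\la^KC$ has full rank everywhere, and thus a polynomial left inverse. The corresponding change in the $i$-th column of $M_r$ is $\la^{K-\sigma_i}Q$ times a column of $C$. It is small and vanishes at $0$.
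\end{proof}

We claim no bound on the later coefficients of $\tilde R$, nor on the left inverse in (b).

\section{Examples}\label{sec:ex}

The examples are worked out in exact arithmetic, with $k\ge3$ and $K=k+1$. Each exact matrix has the indices $0$ and $k$.

\subsection{Amplification of errors in the recursive searches}

Let
\[
R=\begin{bmatrix}1-2\la&-2\\ \la&1\end{bmatrix}\begin{bmatrix}1&0\\0&\la^k\end{bmatrix},\qquad A=R+\begin{bmatrix}0&\delta\la\\0&0\end{bmatrix},\qquad 0<\delta\le1 .
\]
The left factor is unimodular, and its inverse has $\infty$-norm less than $4$. So $\gamma(R)\ge1/4$ by Lemma \ref{lem:gap}. After dividing by $4$, Theorem \ref{th:main} applies with $\eps=\delta/4$ whenever $\delta\le10^{-5}K^{-5}$. On the original scale it gives the correct indices with backward error at most $2\delta$.

Now apply the search of \cite{NV23} to $A$, treating singular values up to a fixed tolerance $\tau$ as zero. Step $0$ must keep the singular value $1$ of $A(0)$, so $\tau<1$. At step $i\ge1$, the first column is $(1-2\la,\la)^T$; call the second one $c_i$. The search eliminates the first entry of $c_i(0)$ by means of the first column, and compares the second entry with $\tau$. If that entry is discarded, it divides the column by $\la$. Starting from $c_1=(\delta,0)^T+\la^{k-1}(-2,1)^T$, induction gives
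\[
c_i=2^{i-2}\delta\begin{bmatrix}2\\-1\end{bmatrix}+\la^{k-i}\begin{bmatrix}-2\\1\end{bmatrix},\qquad 2\le i\le k .
\]
To reach the index $k$, the search must discard the number $2^{k-3}\delta$ at step $k-1$. Hence \emph{no tolerance gives the correct indices when $\delta\ge2^{3-k}$}. No rounding errors are involved, so more accurate eliminations do not help.

Unitary steps do not help either. In the search of \cite{VDV79} with SVD rank decisions, the elimination at a step $i<k$ becomes a rotation by the angle $e_1^Tc_i(0)+O(\delta^2)$, for fixed $k$ and $\delta\to0$. The same recursion then holds for $c_i(0)$ up to $O(\delta^2)$. By Lemma \ref{lem:cert}, the backward error is at least $2^{k-3}\delta+O(\delta^2)$.

\subsection{Growth of the root polynomials}

Consider the transpose $R^T$ of the previous matrix, without errors. The search of \cite{NV23} returns, up to a scalar of modulus one, the root polynomial $x=(f,1)^T$ with $f\equiv-\la/(1-2\la)$ modulo $\la^k$. So $\|x\|\ge2^{k-2}\|x(0)\|$. The vector $(-\la,1-2\la)^T$ is also a root polynomial of order $k$, with the same value at $0$. By Theorem \ref{th:orth}(b), ours satisfies $\|x\|\le\sqrt6\,\|x(0)\|$.

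\subsection{The cost of unimodularity}\label{sec:unimod}

Let $\beta=2^{-k/2}$ and
\[
R=\begin{bmatrix}1-2\la&-\beta\\0&\la^k\end{bmatrix}.
\]
The multiplier $\left[\begin{smallmatrix}1&\beta\\0&1-2\la\end{smallmatrix}\right]$ gives a compact decomposition. Its condition number at $0$ and on the unit circle is bounded independently of $k$.

\begin{proposition}
For this $R$, every compact decomposition $RN=M\Lambda$ with $N$ unimodular, of any degree, satisfies $\|N\|_\infty\|N^{-1}\|_\infty\ge2^{k/2}/14$.
\end{proposition}
\begin{proof}
Scale $N$ so that its second column $x=(x_1,x_2)^T$ has norm one. Then $\|N\|_\infty\ge1$, and
\[
(1-2\la)x_1-\beta x_2=\la^kh
\]
for a polynomial $h$ with $\|h\|\le4$. By the Cauchy-Schwarz inequality, $|g(\frac12)|$ and $|g'(\frac12)|$ are at most $2\|g\|$ for every polynomial $g$. Evaluating the identity at $\frac12$ gives $|x_2(\frac12)|\le8\beta$. Evaluating its derivative there gives $|x_1(\frac12)|\le\beta+(8k+4)2^{-k}\le11\beta$. Hence $\|N^{-1}(\frac12)\|_2\ge1/(14\beta)$. As $N^{-1}$ is a polynomial, the maximum principle ends the proof.
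\end{proof}

\section{Conclusions}\label{sec:concl}

The paraunitary factors behind the Toeplitz rank search can be read off one by one from the row spaces of the Toeplitz matrices. Together with one least squares correction, this gives a compact local decomposition whose backward error is at most twice the error level. Its indices are correct whenever that level is above the rounding level and at most $10^{-3}\gamma^2/K^5$.

Several limitations remain. The perturbation may affect all of the first $K$ coefficients, so it need not preserve the degree of a polynomial input. The gap depends on the scaling of $\la$, and it can be exponentially small in $K$, as for $\diag(1-2\la,\la^k)$; only part (i) of Theorem \ref{th:main} is then of practical use. The matrices $\diag(\frac12,\gamma)$ and $\diag(\frac12,0)$ show that errors of order $\gamma$ cannot be allowed in general, but we do not know whether $\gamma^2$ can be replaced by $\gamma$. We have not optimized the constants or the cost of Step 2, and we report no numerical experiments.

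\appendix
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\section*{Appendix A}

\begin{lemma}\label{lem:app}
Let $\hat\Pi$ be a projector.
\begin{enumerate}[(a)]
\item Let $\hat\Pi+\Delta$ be a projector, and let $H$ be the off-diagonal part of $\Delta$ with respect to $\hat\Pi$. Then $\|H\|_F\le\|\Delta\|_F$ and $\|\Delta-H\|_2\le\|\Delta\|_2^2$.
\item If $H$ is tangent at $\hat\Pi$, every eigenvalue of $\hat\Pi+H$ is within $\|H\|_2^2$ of $\{0,1\}$.
\item If $\hat\Pi_j$ and $\Pi_j=\hat\Pi_j+\Delta_j$ are projectors for $0\le j<K$, then for any matrices $H_j$,
\[
\|\Theta_K-\hat\Theta_K-L(H)\|_\infty\le4\sum_{i<j}\|\Delta_i\|_2\|\Delta_j\|_2+2\sum_j\|\Delta_j-H_j\|_2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound is clear. Idempotence gives $\hat\Pi\Delta+\Delta\hat\Pi+\Delta^2=\Delta$. So the diagonal blocks of $\Delta$ are $-\hat\Pi\Delta^2\hat\Pi$ and $(I-\hat\Pi)\Delta^2(I-\hat\Pi)$.

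(b) The matrix $Y=\hat\Pi+H$ satisfies $Y^2-Y=H^2$. So each eigenvalue $y$ satisfies $0\le y(y-1)\le\|H\|_2^2$. The left inequality shows that one of $|y|$ and $|y-1|$ is at least $1$. The other is then at most $\|H\|_2^2$.

(c) Since $D_j-\hat D_j=(1-\la)\Delta_j$, telescoping gives
\[
\Theta_K-\hat\Theta_K=(1-\la)\sum_{j<K}\Theta_j\Delta_j\hat D_{j+1}\cdots\hat D_{K-1}.
\]
In the same way, $\|\Theta_j-\hat\Theta_j\|_\infty\le2\sum_{i<j}\|\Delta_i\|_2$. Replacing first $\Theta_j$ by $\hat\Theta_j$, and then $\Delta_j$ by $H_j$, produces the two sums in the bound.
\end{proof}

\end{document}
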